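# Second-order accuracy of selective inference for the problem of regions via conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective testing is considered for a null hypothesis given by a curved region in the mean space of a multivariate normal model. Terada and Shimodaira (2017) computed a selective $p$-value for this problem by multiscale bootstrap. Their main theorem states that its bias is $O(n^{-1})$ when the hypothesis and selective regions have smooth, nearly parallel boundaries. We give a short proof of this theorem. Given the tangential coordinates, the test is a one-dimensional truncated normal test whose null mean is slightly wrong, and the error in that mean averages to zero. No projection or change of coordinates is needed, and no equation is solved for the rejection surface. All remainders are bounded, uniformly in the significance level. The same proof gives the corresponding theorem for nearly flat surfaces.

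## 1. Introduction

Hypotheses are often suggested by the same data that are then used to test them. *Selective inference* accounts for this by controlling the rejection probability given that the hypothesis was selected. For a linear hypothesis on a normal mean and an explicit selection event, exact tests are obtained by conditioning on the part of the data orthogonal to the test statistic (Fithian, Sun and Taylor, 2014; Lee et al., 2016).

In clustering and phylogenetics, the hypothesis is a region of unknown shape, and one can only count how often bootstrap replicates fall in it (Felsenstein, 1985). This leads to the *problem of regions* (Efron and Tibshirani, 1998). The *multiscale bootstrap* (Shimodaira, 2004, 2008) corrects the bias of such counts by varying the resampling variance. Terada and Shimodaira (2017), referred to as TS below, extended it to selective inference. Their main result, Theorem 4.3, is the second-order accuracy of the resulting $p$-value.

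The proof in TS is geometric and has four stages:

1. A formula is derived for shifting a surface along its normals (Lemma C.1).
2. Signed distance and mean curvature are expanded in local coordinates (Lemma 4.1).
3. An unbiased rejection surface is found by matching Taylor coefficients (Theorem 4.2).
4. A second geometric calculation identifies that surface with a level set of the $p$-value (Section C.4).

Their theory of nearly flat surfaces (Section 5) uses fixed coordinates, but it also solves for the rejection surface first and identifies it afterwards.

Shorter arguments are known in special cases. Terada and Shimodaira (2019, Theorem 2) treat a flat hypothesis boundary. When the selective region is the complement of the hypothesis, the normal pivot of Efron (1985) reduces the problem to one dimension; see Section 2.4 of TS and Section 6.4 of Shimodaira and Terada (2019). That reduction is the closest predecessor of ours. However, it needs selection to be a constant threshold on the pivot. For a general selective region the threshold fluctuates by $n^{-1/2}$, which is exactly the order to be controlled.

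In this paper, we freeze the threshold by conditioning, as in Lee et al. (2016). The pivot then acquires a small conditional mean, and an elementary inequality (Lemma 3.2) shows that this is harmless. The only other ingredient is the scaling law in fixed coordinates. That law, its derivation by a centered Taylor expansion, and the form of the pivot used below are due to Shimodaira (2008). We reprove the law with a remainder bound that can be integrated over the data. No result of the papers above is assumed.

Section 2 defines the $p$-value and outlines the argument. Section 3 proves Theorem 4.3 of TS and obtains their Theorem 4.2 as a corollary. Section 4 deduces their Theorem 5.3 on nearly flat surfaces. The scaling law is proved in the Supplementary Material at the end.

## 2. Selective $p$-values via multiscale bootstrap

### 2.1. Problem setting

We observe $Y\sim N_{m+1}(\mu,I_{m+1})$. Given regions $H,S\subset\mathbb R^{m+1}$, the hypothesis $\mu\in H$ is tested only if $Y\in S$. The sample size $n$ enters through the shapes of the regions. A rejection region $R$ is *second-order accurate* at level $\alpha\in(0,1)$ if
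$$
\frac{P(Y\in R\mid\mu)}{P(Y\in S\mid\mu)}=\alpha+O(n^{-1}),\qquad \mu\in\partial H. \tag{1}
$$

Let $\phi$ and $\bar\Phi$ be the density and the upper tail probability of $N(0,1)$. The basic example is the *file drawer problem* (Rosenthal, 1979), in which a statistic $Z$ with null distribution $N(0,1)$ is reported only if $Z>c$. The exact $p$-value $\bar\Phi(Z)/\bar\Phi(c)$ is below $\alpha$ precisely when $Z$ exceeds
$$
q(c)=\bar\Phi^{-1}\bigl(\alpha\bar\Phi(c)\bigr). \tag{2}
$$

### 2.2. The method of Terada and Shimodaira

For $Y^*\sim N_{m+1}(y,\sigma^2I_{m+1})$, the normalized bootstrap $z$-value of a region $A$ is
$$
\psi_{\sigma^2}(A|y)=\sigma\,\bar\Phi^{-1}\bigl(P(Y^*\in A)\bigr).
$$
As in the theory of TS, these probabilities are taken to be exact.

Fix distinct scales $\sigma_1^2,\dots,\sigma_J^2>0$ with $J\ge2$, and regress $\psi_{\sigma_j^2}$ linearly on $\sigma_j^2$. The fitted value at $t\in\mathbb R$ has the form
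$$
\sum_j w_j\psi_{\sigma_j^2},\qquad\text{where}\quad \sum_jw_j=1,\quad\sum_jw_j\sigma_j^2=t. \tag{3}
$$
Any bounded coefficients satisfying (3) may be used, even if they depend on $y$ and $n$.

Let $z_H(y)$ be the fitted value for $H$ at $t=-1$, and let $z_S(y)$ be that for $S$ at $t=0$. The selective $p$-value is
$$
p_{\rm SI}(H|S,y)=\frac{\bar\Phi(z_H)}{\bar\Phi(z_H+z_S)}.
$$
By (2), its rejection region is
$$
R=\{y\mid p_{\rm SI}(H|S,y)<\alpha\}=\{y\mid z_H-q(z_H+z_S)>0\}. \tag{4}
$$

### 2.3. Preview of the proof

Write $Y=(U,V)$ with $U\in\mathbb R^m$, and let the boundaries of $H$ and $S$ be $v=-h(u)$ and $v=-s(u)$. If $\mu=(\theta,-h(\theta))$, then $V+h(\theta)$ is standard normal and independent of $U$. If $h(\theta)$ were known, conditioning on $U$ would give a file drawer problem and hence an exact test.

It turns out that $p_{\rm SI}$ is, to second order, this exact $p$-value with $h(\theta)$ replaced by an unbiased estimate $g(U)$. The conditional bias vanishes when the estimation error is zero, whatever the threshold is. Its leading term is therefore a constant times the estimation error, which averages to zero.

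## 3. Large sample theory for smooth surfaces

### 3.1. Nearly parallel surfaces

Put $\lambda=n^{-1/2}$ and $\rho=\log(1/\lambda)$. The dimension $m$ is fixed, all sets and functions are Borel, and $\lambda$ is sufficiently small.

We write $f=\tilde O(\lambda^k)$ if $|f(y)|\le K\lambda^k(1+\|y\|)^K$ for a constant $K$ independent of $\lambda$, and likewise for functions of $u$. We write $f_1\doteq f_2$ if $f_1-f_2=\tilde O(\lambda^2)$. Because normal moments are finite, these bounds are preserved by the operator
$$
E_{\sigma^2}f(u)=E f(U^*),\qquad U^*\sim N_m(u,\sigma^2I_m).
$$

With summation over repeated indices, the class $\mathcal T$ of *nearly parallel surfaces* consists of the functions satisfying
$$
h(u)\doteq h_0+h_iu_i+h_{ij}u_iu_j,\qquad h_0=O(1),\quad h_i,\,h_{ij}=O(\lambda). \tag{5}
$$
More generally, we call $f$ *nearly constant* if $f=f_0+\tilde O(\lambda)$ for a constant $f_0=O(1)$. Every member of $\mathcal T$ is nearly constant.

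We assume that
$$
H=\{(u,v)\mid v\le-h(u)\},\quad S=\{(u,v)\mid v>-s(u)\}\qquad\text{within the ball }\|y\|\le\rho^2. \tag{6}
$$
Outside this ball the regions are arbitrary.

This includes the setting of TS. Their surfaces have coefficients as in (5) and third derivatives of order $n^{-1}$, as a result of magnification by $\sqrt n$. Taylor's theorem then gives (5) for $\|u\|\le\rho^2$. For larger $u$ we may replace each function by its quadratic polynomial without affecting (6).

Points of $\partial H$ are written $\mu=(\theta,-h(\theta))$. TS hold $\theta$ fixed as $n\to\infty$, and we let it range over any bounded set.

### 3.2. The scaling law in fixed coordinates

The normalized bootstrap $z$-value is the height of $y$ above the averaged boundary.

**Lemma 3.1.** *Let $h$ and $s$ in (6) be nearly constant, and fix $\sigma>0$. Then, for $\|y\|\le\rho$,*
$$
\psi_{\sigma^2}(H|y)\doteq v+E_{\sigma^2}h(u),\qquad \psi_{\sigma^2}(S|y)\doteq-v-E_{\sigma^2}s(u).
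$$

The proof is a first-order expansion of $\bar\Phi$ and is given in Section A.

### 3.3. The file drawer problem with a random mean

**Lemma 3.2.** *For every $\alpha\in(0,1)$, the function (2) satisfies $q(x)>x$ and $0<q'(x)<1$. If $c$ and $\delta$ are square integrable random variables and $Z\mid(c,\delta)\sim N(\delta,1)$, then*
$$
\bigl|P(Z>q(c))-\alpha P(Z>c)\bigr|\le|E\delta|+E\delta^2+E|\delta(c-Ec)|. \tag{7}
$$

*Proof.* Since $\alpha<1$, we have $q(x)>x$. The Mills ratio $M(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xw-w^2/2}\,dw$ is decreasing, so
$$
q'(x)=\frac{\alpha\phi(x)}{\phi(q(x))}=\frac{M(q(x))}{M(x)}\in(0,1).
$$
Given $(c,\delta)$, the difference in (7) is
$$
\bar\Phi(q(c)-\delta)-\alpha\bar\Phi(c-\delta)=\int_0^\delta\bigl\{\phi(q(c)-t)-\alpha\phi(c-t)\bigr\}\,dt,
$$
because the left side vanishes at $\delta=0$ by (2). As $|\phi'|\le1/2$ and $|q'|\le1$, the integrand is within $|c-Ec|+|\delta|$ of the constant
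$$
b=\phi(q(Ec))-\alpha\phi(Ec),\qquad |b|\le1.
$$
Thus the integral is within $|\delta(c-Ec)|+\delta^2$ of $b\delta$. Taking expectations gives (7). ∎

### 3.4. Second-order accuracy of the selective $p$-value

The following is Theorem 4.3 of TS, with uniformity added.

**Theorem 3.3.** *Let $H$ and $S$ satisfy (6) with $h,s\in\mathcal T$, and let $R=\{y\mid p_{\rm SI}(H|S,y)<\alpha\}$. For $\mu=(\theta,-h(\theta))$,*
$$
\frac{P(Y\in R\mid\mu)}{P(Y\in S\mid\mu)}=\alpha+O(n^{-1}),\qquad P(Y\in R\mid Y\in S,\mu)=\alpha+O(n^{-1}),
$$
*uniformly in $\alpha\in(0,1)$ and in $\theta$ in any bounded set.*

*Proof. Step 1: extrapolation.* By (5), $E_{\sigma^2}h\doteq h+\sigma^2h_{ii}$, and similarly for $s$. Hence $g=h-h_{ii}$ is nearly constant and $E_1g\doteq h$. The fit (3) reproduces linear functions of $\sigma^2$, so Lemma 3.1 gives
$$
z_H\doteq v+g(u),\qquad z_S\doteq-v-s(u)\qquad\text{for }\|y\|\le\rho. \tag{8}
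$$

*Step 2: conditioning.* Dropping the remainders in (8) and the restriction to the ball in (6) turns $R$ and $S$ into
$$
R_0=\{v>-r(u)\},\quad S_0=\{v>-s(u)\},\qquad\text{where}\quad r=g-q(g-s). \tag{9}
$$
Put
$$
Z=V+g(U),\qquad c=g(U)-s(U),\qquad\delta=g(U)-h(\theta).
$$
Then $Y\in R_0$ means $Z>q(c)$, and $Y\in S_0$ means $Z>c$. In particular, $R_0\subset S_0$.

Since $V\sim N(-h(\theta),1)$ is independent of $U$, we have $Z\mid U\sim N(\delta,1)$. Moreover, $E\delta=E_1g(\theta)-h(\theta)=O(\lambda^2)$. The variances of $c$ and $\delta$ are $O(\lambda^2)$ because $g$ and $s$ are nearly constant. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$
P(Y\in R_0)=\alpha P(Y\in S_0)+O(\lambda^2). \tag{10}
$$

*Step 3: remainders.* Markov's inequality gives $P(\|Y\|>\rho)\le e^{-2\rho}Ee^{2\|Y\|}=O(\lambda^2)$, so it suffices to compare the regions on the ball $\|y\|\le\rho$. There $S$ agrees with $S_0$. Since $q$ is 1-Lipschitz, (8) gives $z_H-q(z_H+z_S)\doteq v+r(u)$ uniformly in $\alpha$. By (4), $R$ and $R_0$ can therefore differ in the ball only on
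$$
D=\{y\mid |v+r(u)|\le K\lambda^2(1+\|y\|)^K\}
$$
for some constant $K$.

By Fubini's theorem, the part of $D$ with $j-1\le\|y\|<j$ has volume at most $2K\lambda^2(1+j)^K(2j)^m$. The density of $Y$ there is $O(e^{-j^2/4})$. Summing over $j\ge1$ gives $P(Y\in D)=O(\lambda^2)$.

Thus (10) remains true with $S$ in place of $S_0$, and with either $R$ or $R\cap S$ in place of $R_0=R_0\cap S_0$. Finally,
$$
P(Y\in S_0)=E\,\bar\Phi(h(\theta)-s(U))=\bar\Phi(h_0-s_0)+O(\lambda)
$$
is bounded away from zero, so we may divide by $P(Y\in S)$. ∎

The proof gives the rejection surface in the closed form (9). Its Taylor coefficients were not needed, but expanding (9) recovers Theorem 4.2 of TS.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, fix $\alpha\in(0,1)$. The region $R_0$ satisfies (1), and $r<s$ everywhere. Moreover, $r\in\mathcal T$ with*
$$
r_0=h_0-h_{ii}-q(h_0-s_0-h_{ii}),\quad r_i=h_i-\alpha C(h_i-s_i),\quad r_{ij}=h_{ij}-\alpha C(h_{ij}-s_{ij}),
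$$
*where $C=\phi(h_0-s_0)/\phi(q(h_0-s_0))$. In particular,*
$$
\frac{\bar\Phi(h_0-r_0-h_{ii})}{\bar\Phi(h_0-s_0-h_{ii})}=\alpha.
$$

*Proof.* The first two claims follow from Steps 2 and 3 and from $q(x)>x$. Let $c_0=h_0-s_0-h_{ii}$, which is bounded. Since $q$ is smooth and Lipschitz,
$$
q(c_0+t)=q(c_0)+q'(c_0)t+O(t^2)\qquad\text{for all real }t.
$$
Also $q'(c_0)=q'(h_0-s_0)+O(\lambda)=\alpha C+O(\lambda)$. Taking $t=g-s-c_0=\tilde O(\lambda)$ yields
$$
r\doteq h-h_{ii}-q(c_0)-\alpha C\{(h-h_0)-(s-s_0)\},
$$
which has the stated coefficients. The last identity is (2) at $c_0$. ∎

## 4. Asymptotic theory for nearly flat surfaces

The quadratic expansion (5) and the linear fit were used only in Step 1. We now let $\lambda\to0$ be an arbitrary small parameter and allow any method of extrapolation.

**Theorem 4.1.** *Let $H$ and $S$ satisfy (6), and let $h,s,g$ be nearly constant with $E_1g\doteq h$. Suppose that $p_{\rm SI}$ is computed from statistics $z_H,z_S$ satisfying (8). Then the conclusions of Theorem 3.3 hold with error $O(\lambda^2)$. Moreover, $R$ differs from the region $R_0$ in (9) on a set of probability $O(\lambda^2)$.*

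*Proof.* Steps 2 and 3 apply without change. ∎

This contains Theorem 5.3 of TS. There $s=s^\circ-v_s$ for a constant $v_s$. The functions $h$, $s^\circ$ and $g=E_{-1}h$ are assumed to be $O(\lambda)$ in the supremum norm, where $E_{-1}$ is the inverse of $E_1$. Their remaining hypothesis, that the scaling laws can be extrapolated to $\sigma^2=-1$ and $\sigma^2=0$, is used in their proof in the form (8). Their integrability conditions on these functions and their Fourier transforms are not needed here.

For fixed $\alpha$, expanding $q$ at $v_s$ as in Corollary 3.4 gives
$$
r\doteq-q(v_s)+g+q'(v_s)(s^\circ-g),
$$
which is the rejection surface of their Lemma 5.2.

## 5. Concluding Remarks

The proof explains why the two regions are extrapolated to different scales. The value $\sigma^2=0$ recovers $s(U)$, which determines the selection event once $U$ is given. The value $\sigma^2=-1$ produces an unbiased estimate of $h(\theta)$, which remains unknown when $U$ is given. The latter is the simulation-extrapolation principle of Cook and Stefanski (1994), whose analogy with multiscale bootstrap is noted in Shimodaira (2014). Near parallelism keeps the threshold $c$ within order $n^{-1/2}$ of a constant, so that the cross term in (7) is of second order.

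Like TS, we have assumed the normal model, exact bootstrap probabilities and a selection probability bounded away from zero. Their separate results on the iterated bootstrap (Theorem 4.5) and on sequences of approximate extrapolations (Theorem 5.4) are not reproved here.

## References

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89** 1314–1328.

Efron, B. (1985). Bootstrap confidence intervals for a class of parametric problems. *Biometrika* **72** 45–58.

Efron, B. and Tibshirani, R. (1998). The problem of regions. *Ann. Statist.* **26** 1687–1718.

Felsenstein, J. (1985). Confidence limits on phylogenies: an approach using the bootstrap. *Evolution* **39** 783–791.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44** 907–927.

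Rosenthal, R. (1979). The file drawer problem and tolerance for null results. *Psychol. Bull.* **86** 638–641.

Shimodaira, H. (2004). Approximately unbiased tests of regions using multistep-multiscale bootstrap resampling. *Ann. Statist.* **32** 2616–2641.

Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. *J. Statist. Plann. Inference* **138** 1227–1241.

Shimodaira, H. (2014). Higher-order accuracy of multiscale-double bootstrap for testing regions. *J. Multivariate Anal.* **130** 208–223.

Shimodaira, H. and Terada, Y. (2019). Selective inference for testing trees and edges in phylogenetics. arXiv:1902.04964.

Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.

Terada, Y. and Shimodaira, H. (2019). Selective inference after feature selection via multiscale bootstrap. arXiv:1905.10573.

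## Supplementary Material

### A. Proof of Lemma 3.1

Since $\psi_{\sigma^2}(S|y)=-\psi_{\sigma^2}(S^c|y)$, it suffices to treat $H$. For $\|y\|\le\rho$, put
$$
x=\frac{v+E_{\sigma^2}h(u)}{\sigma},\qquad\epsilon=\frac{h(U^*)-E_{\sigma^2}h(u)}{\sigma},\qquad a=1+|x|,
$$
and define $\tau$ by $P(Y^*\in H)=\bar\Phi(x+\tau)$. We must show that $\tau\doteq0$.

We have $E\epsilon=0$. Because $h$ is nearly constant and $\lambda\rho^k\to0$ for every $k$, we also have
$$
E\epsilon^2\doteq0,\qquad a=O(1+|v|),\qquad a|\epsilon|\le1\ \text{ whenever }\|Y^*\|\le\rho^2.
$$
Let $\kappa=P(\|Y^*\|>\rho^2)$. The normal tail bound gives $\kappa\le e^{-\rho^3}$, whereas $1/\phi(x)=e^{O(\rho^2)}$. Hence $\kappa/\phi(x)=O(\lambda^2)$. By (6), integrating out $V^*$ gives
$$
|\bar\Phi(x+\tau)-E\bar\Phi(x+\epsilon)|\le\kappa. \tag{A.1}
$$

Consider
$$
L(t)=\frac{\bar\Phi(x)-\bar\Phi(x+t)}{\phi(x)}=\int_0^te^{-xw-w^2/2}\,dw.
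$$
This function is increasing, and $|L|\le1/\phi(x)$. For $|w|\le1/a$, the exponent is at most $a|w|\le1$ in absolute value, so the integrand is at least $e^{-1}$ and is within $2a|w|$ of $1$. Using also $|t|\le at^2$ when $a|t|>1$, we obtain for all real $t$
$$
|L(t)-t|\le at^2+\frac{\mathbf 1\{a|t|>1\}}{\phi(x)},\qquad |L(t)|\ge e^{-1}\min(|t|,1/a). \tag{A.2}
$$

By (A.1), $E\epsilon=0$ and the first bound in (A.2),
$$
|L(\tau)|\le E|L(\epsilon)-\epsilon|+\frac{\kappa}{\phi(x)}\le aE\epsilon^2+\frac{2\kappa}{\phi(x)}=\tilde O(\lambda^2).
$$
On the ball $\|y\|\le\rho$ this is less than $1/(ea)$ for small $\lambda$. The second bound in (A.2) then gives $|\tau|\le e|L(\tau)|=\tilde O(\lambda^2)$. ∎
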